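# On Sandwich Uniform Convergence and the Divisibility of Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Subedi and Tewari (2022) showed that empirical risk minimization (ERM) succeeds against a stricter competitor whenever a loss with uniform convergence is sandwiched between the learner's loss and the competitor's. We determine when such a loss exists. The *depth* of a pair of binary losses is the largest number of steps into which the interval between them can be cut so that ERM succeeds across every step. We show that the best sandwiched loss has asymptotic uniform deviation exactly $1/(\text{depth}+1)$, and that one with uniform convergence exists if and only if the interval can be divided continuously. Every depth occurs. We construct a graph metric in which robust ERM tolerantly learns singletons between any two integer radii $1\le r<r'$, while the depth is exactly $r'-r$. Thus no amount of tolerance guarantees a sandwiched loss with uniform convergence. Infinite depth does not guarantee one either. Lastly, we find the optimal rate of a sandwiched loss on a finite domain.

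## 1 Introduction

Adversarial training minimizes the empirical average of the worst-case loss
$$\ell_{\mathcal G}(h,(x,y))=\sup_{g\in\mathcal G}\mathbb 1\{h(g(x))\ne y\},$$
where $\mathcal G$ is a set of perturbation functions. Montasser et al. (2019) showed that this rule, called RERM, can fail on a class of VC dimension one. Improper rules are now known to learn every VC class at the classical rates (Montasser, 2026; Hanneke and Shaeiri, 2026), but guarantees for RERM itself require a weaker goal. A common choice is to evaluate the learner under a loss $\ell_1$ and its competitor under a larger loss $\ell_2$. In *tolerant* learning, these are the worst-case losses for a smaller and a larger perturbation set (Ashtiani et al., 2023; Bhattacharjee et al., 2023).

Raman et al. (2022) call this *relaxed competition* and derive three such guarantees from one principle, Sandwich Uniform Convergence (SUC). If some loss $\tilde\ell$ with $\ell_1\le\tilde\ell\le\ell_2$ has uniform convergence, then ERM for $\ell_2$ succeeds. They stress that $\tilde\ell$ only has to exist. In ordinary binary classification, uniform convergence is necessary as well as sufficient for ERM. We therefore ask: *when does the sandwiched loss exist, and how close can one come when it does not?*

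The closest earlier work concerns partial concept classes (Long, 2001; Alon et al., 2021), in whose language a *binary* sandwiched loss is a disambiguation. Alon et al. (2021) found a partial class of VC dimension one whose disambiguations have superpolynomial size and hence infinite VC dimension. Cheung et al. (2023), Bourneuf et al. (2026) and [RG26] ruled out disambiguations of finite VC dimension even for classes of bounded Littlestone dimension. SUC allows real values, and two of its three applications use them. Combining the example of Alon et al. (2021) with the entropy bound of Aiyer et al. (2026) does yield one pair on which ERM succeeds and SUC fails. That argument cannot reach pairs with much room between the two losses, and it does not say when a sandwiched loss exists. Our contributions are as follows.

- We construct a graph metric for which RERM tolerantly learns singletons between any two positive integer radii, but SUC applies to no two of them, however far apart. The proof uses a stationary walk on the pseudomanifolds of Januszkiewicz and Świątkowski (2006).
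- We characterize the reach of SUC. The best asymptotic deviation of a sandwiched loss is $1/(\text{depth}+1)$, so it always lies in $\{1,\frac12,\frac13,\dots,0\}$. All these values occur, and the value $0$ need not be attained. It is attained exactly when the tolerance is continuously divisible.
- On $N$ examples, we show that the best sandwiched loss converges at the worst-case rate $\Theta(\sqrt{d\ln(N/d)/n})$, where $d$ is the VC dimension of the associated partial class. The rate of ERM itself does not depend on $N$.

## 2 Preliminaries and Notation

Let $\mathcal Z=\mathcal X\times\{-1,1\}$ be the set of examples and $\mathcal H$ a nonempty hypothesis class. A *loss* is a map $\ell:\mathcal H\times\mathcal Z\to[0,1]$ that is measurable in the example. We assume that $\mathcal H$ or $\mathcal Z$ is countable. We write $\mathbb E_{\mathcal D}\ell(h)$ for the risk under $\mathcal D$ and $\hat{\mathbb E}_S\ell(h)$ for the average over a sequence $S$. The letters $c,C$ denote positive absolute constants.

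### 2.1 Problem Setting

A *pair* consists of two $\{0,1\}$-valued losses $\ell_1\le\ell_2$. All three applications in Raman et al. (2022) are of this form. We say that *ERM succeeds* on the pair if there is $n(\epsilon,\delta)$ such that, for all $\mathcal D$ and $n\ge n(\epsilon,\delta)$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, every minimizer $\hat h$ of $\hat{\mathbb E}_S\ell_2$ satisfies
$$\mathbb E_{\mathcal D}\ell_1(\hat h)\le\inf_{h\in\mathcal H}\mathbb E_{\mathcal D}\ell_2(h)+\epsilon .$$
A *sandwich* is any loss $\tilde\ell$ with $\ell_1\le\tilde\ell\le\ell_2$.

### 2.2 Complexity Measures

**Definition 1 (Deviation and Floor).** For a loss $\ell$, let
$$\Delta_n(\ell)=\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\sup_h\big|\mathbb E_{\mathcal D}\ell(h)-\hat{\mathbb E}_S\ell(h)\big|.$$
By Jensen's inequality, $\Delta_n(\ell)$ is non-increasing in $n$. Its limit $\Delta_\infty(\ell)$ is the *floor* of $\ell$.

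Uniform convergence means that the floor is $0$. Aiyer et al. (2026) identified the floor with the critical scale of the fat-shattering dimension.

**Definition 2 (Gap Dimension).** A pair $(\ell_1,\ell_2)$ *shatters* $z_1,\dots,z_d$ if for every $I\subseteq[d]$ some $h$ has $\ell_1(h,z_i)=1$ for $i\in I$ and $\ell_2(h,z_i)=0$ for $i\notin I$. The *gap dimension* is the supremum of such $d$. We write $\ell_1\prec\ell_2$ when it is finite.

This is the VC dimension of the partial class that is defined where the two losses agree. Lowering $\ell_1$ or raising $\ell_2$ cannot increase it.

**Definition 3 (Depth).** A *chain with $k$ links* is a sequence of binary losses $\ell_1=\lambda_0\prec\lambda_1\prec\dots\prec\lambda_k=\ell_2$. The *depth* of the pair is the supremum of such $k\ge1$, and is $0$ if there is no chain. A *continuous chain* is a family $(\lambda_t)_{t\in[0,1]}$ of binary losses with $\lambda_0=\ell_1$, $\lambda_1=\ell_2$, and $\lambda_s\prec\lambda_t$ for all $s<t$.

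Deleting an interior member of a chain leaves a chain. For $S=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_i$, let
$$\hat{\mathfrak R}_S(\ell)=\mathbb E_\sigma\sup_h\Big|\frac1n\sum_i\sigma_i\ell(h,z_i)\Big|.$$
The next three statements are proved in Appendix A.

**Lemma 1.** *Let $1\le d\le N$. A pair of gap dimension at most $d$ on at most $N$ examples has a sandwich with $\hat{\mathfrak R}_S(\tilde\ell)\le C\sqrt{d\ln(eN/d)/n}$ for all $n$ and all $S\in\mathcal Z^n$.*

Call random sequences $S,S'\in\mathcal Z^n$ *swappable* if, for each $i$, exchanging their $i$th entries preserves their joint law.

**Lemma 2.** *Let $(\lambda,\lambda')$ have gap dimension at most $d$, let $n\ge d\ge1$, and let $S,S'\in\mathcal Z^n$ be swappable. Then*
$$\mathbb E\sup_h\big(\hat{\mathbb E}_S\lambda(h)-\hat{\mathbb E}_{S'}\lambda'(h)\big)_+\le\eta_d(n):=C\sqrt{d\ln(en/d)/n}.$$
*If $S,S'\sim\mathcal D^n$ are independent, the bound also holds with either empirical average replaced by $\mathbb E_{\mathcal D}$.*

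**Proposition 3.** *ERM succeeds on $(\ell_1,\ell_2)$ if and only if $\ell_1\prec\ell_2$. If the gap dimension is at most $d\ge1$, then $O\big((d\ln(e/\epsilon)+\ln(1/\delta))/\epsilon^2\big)$ samples suffice.*

We claim no novelty for Lemma 2 and Proposition 3. Bounds of this kind go back to Long (2001) and Alon et al. (2021), and optimal rates for closely related problems appear in Alon et al. (2026) and Zou (2026). By Proposition 3, depth counts the steps into which the tolerance can be cut with ERM succeeding across each.

## 3 Not All Tolerant Guarantees Have a Sandwich

Let $\mathcal X$ be the vertex set of a graph, with the shortest-path metric. Let $\mathcal G_r$ consist of all maps that move every vertex by at most $r$. The class of *singletons* is $\{h_v:v\in\mathcal X\}$, where $h_v(x)=-1$ if and only if $x=v$. It has VC dimension one.

**Theorem 4.** *For every $R\in\mathbb N$ there is a connected, locally finite graph such that the following hold for singletons and all integers $1\le r<r'$.*

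1. *ERM succeeds on $(\ell_{\mathcal G_r},\ell_{\mathcal G_{r'}})$. The gap dimension is at most $2$ when $r\le R$.*
2. *The depth of $(\ell_{\mathcal G_r},\ell_{\mathcal G_{r'}})$ is exactly $r'-r$.*
3. *The smallest floor of a sandwich is $1/(r'-r+1)$. In particular, no sandwich has uniform convergence.*

A graph is *chordal* if it has no induced cycle of length at least $4$. We use finite graphs that are chordal on small vertex sets and in which one can always leave a clique through any of its largest proper faces.

**Theorem 5** (Januszkiewicz and Świątkowski, 2006, Corollary 19.2). *For all $M\ge2$ and $g\ge6$ there is a finite connected graph in which (a) all maximal cliques have $M$ vertices, (b) every clique with $M-1$ vertices lies in exactly two maximal cliques, and (c) no induced cycle has length between $4$ and $g$.*

In their terminology, this is the 1-skeleton of a compact $(g+1)$-large simplicial pseudomanifold of dimension $M-1$. For each $m\ge2$, fix such a graph $\Gamma_m$ with $M=m^2$ and $g=g_m:=\max\{m^3+m,6R\}$.

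Our main lemma produces samples that move away from a vertex at unit speed, although consecutive samples are swappable.

**Lemma 6.** *There are a random vertex $v_1$ of $\Gamma_m$ and random sequences $S_1,\dots,S_m$, each of $m$ vertices, such that*

1. *$S_i$ and $S_{i+1}$ are swappable for every $i<m$;*
2. *every entry of $S_i$ is at distance exactly $i$ from $v_1$.*

*Proof.* Given an ordered $M$-clique $(v_1,\dots,v_M)$, property (b) provides a unique $v_{M+1}\ne v_1$ that completes $\{v_2,\dots,v_M\}$ to an $M$-clique. The map $(v_1,\dots,v_M)\mapsto(v_2,\dots,v_{M+1})$ is a bijection on ordered $M$-cliques, because $v_1$ is recovered by the same rule. Start from a uniformly random ordered clique and iterate to obtain $v_1,\dots,v_{m^3}$. Every window of $M$ consecutive vertices is then a uniformly random ordered clique, so its law is invariant under permutations of positions. Put
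$$S_i=\big(v_{1+t}\ :\ i(M-m)\le t\le i(M-m)+m-1\big).$$
Then $S_i$ and $S_{i+1}$ are the first $m$ and the last $m$ entries of one window. Since $M\ge2m$, this proves the first claim.

For the second, let $v_{1+t}$ be an entry of $S_i$. Since $1\le i\le m$ and $M=m^2$,
$$(i-1)(M-1)<t\le i(M-1).$$
Vertices whose indices differ by between $1$ and $M-1$ are adjacent, so $\operatorname{dist}(v_1,v_{1+t})\le i$. Let $\Gamma'$ be the subgraph induced by $v_1,\dots,v_{m^3}$ and a shortest path from $v_1$ to $v_{1+t}$. It has at most $g_m$ vertices, so it is chordal. For $1\le a\le m^3-M$, let $K_a=\{v_{a+1},\dots,v_{a+M-1}\}$.

*The clique $K_a$ separates $v_a$ from $v_{a+M}$ in $\Gamma'$.* Otherwise, take a shortest path $v_a=p_0,p_1,\dots,p_s=v_{a+M}$ in $\Gamma'-K_a$. Each $w\in K_a$ is adjacent to $p_0$ and $p_s$. If $w$ were not adjacent to $p_1$, the first $j\ge2$ with $p_j$ adjacent to $w$ would give an induced cycle $w,p_0,\dots,p_j$ of length at least $4$. Hence $K_a\cup\{p_0,p_1\}$ is a clique with $M+1$ vertices, contradicting (a).

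*The vertices $v_1,\dots,v_{m^3}$ are distinct.* The first $M$ are distinct. Suppose the first repetition is $v_{a+M}=v_b$. By construction $b<a$. Then $v_b,v_{b+1},\dots,v_a$ is a path from $v_{a+M}$ to $v_a$ that avoids $K_a$, which is impossible.

Consequently, the paths $v_1,\dots,v_a$ and $v_{a+M},\dots,v_{m^3}$ both avoid $K_a$, and $K_a$ separates them. Every path in $\Gamma'$ from $v_1$ to $v_{1+t}$ therefore has an interior vertex in each of the $i-1$ disjoint sets $K_{1+j(M-1)}$, $0\le j\le i-2$. Its length is at least $i$. ∎

The next lemma shows that local chordality makes one unit of tolerance enough for ERM.

**Lemma 7.** *Let $r\ge1$. Suppose vertices $x_1,x_2,x_3,u_1,u_2,u_3$ of a graph satisfy $\operatorname{dist}(u_i,x_j)\le r$ for $i\ne j$ and $\operatorname{dist}(u_i,x_i)\ge r+2$ for all $i$. Then there is an induced cycle, of length between $4$ and $6r$, within distance $3r$ of every $x_i$.*

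*Proof.* Shortest paths between the six close pairs form a closed walk of length at most $6r$. It suffices to show that the subgraph $\Gamma'$ induced by this walk is not chordal.

Suppose it is. Then it has a tree decomposition whose bags are its maximal cliques (Gavril, 1974). Choose for each $x_i$ a node whose bag contains it, and let $K$ be the bag at the median of these three nodes. Then $K$ meets every path of $\Gamma'$ between two different $x_i$.

Let $a(\cdot)$ be the distance to $K$ in $\Gamma'$, and assume that $x_3$ minimizes $a$ among the $x_i$. One of the chosen paths from $u_3$ to $x_1$ and $x_2$ meets $K$, so $a(u_3)+a(x_3)\le r$. Since $K$ is a clique, $\operatorname{dist}(u_3,x_3)\le r+1$, a contradiction. ∎

*Proof of Theorem 4.* Take disjoint copies of $\Gamma_2,\Gamma_3,\dots$ and join each to the next by one edge. These edges lie on no cycle and change no distance inside a copy. For $r\ge1$,
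$$\ell_{\mathcal G_r}(h_v,(x,+1))=\mathbb 1\{\operatorname{dist}(v,x)\le r\},\qquad \ell_{\mathcal G_r}(h_v,(x,-1))=1 .$$
Only positive examples can be shattered, and we identify them with vertices.

If $(\ell_{\mathcal G_r},\ell_{\mathcal G_{r+1}})$ shatters three vertices, Lemma 7 places them within distance $3r$ of an induced cycle of length between $4$ and $6r$. There is no such cycle when $r\le R$. In general, only finitely many $\Gamma_m$ contain one, so all shattered sets of size at least three lie in one finite set. Hence $\ell_{\mathcal G_r}\prec\ell_{\mathcal G_{r+1}}$ for every $r\ge1$. This proves part 1, by Proposition 3, and shows that the depth is at least $r'-r$.

Suppose there is a chain $\lambda_0\prec\dots\prec\lambda_k$ from $\ell_{\mathcal G_r}$ to $\ell_{\mathcal G_{r'}}$ with $k=r'-r+1$. Let $d\ge1$ bound the gap dimensions of its links. Apply Lemma 6 with $m\ge\max\{d,r'+1\}$ and put $h=h_{v_1}$. Then $\hat{\mathbb E}_{S_r}\lambda_0(h)=1$ and $\hat{\mathbb E}_{S_{r+k}}\lambda_k(h)=0$, so
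$$1=\sum_{j=0}^{k-1}\Big(\hat{\mathbb E}_{S_{r+j}}\lambda_j(h)-\hat{\mathbb E}_{S_{r+j+1}}\lambda_{j+1}(h)\Big).$$
Bound each term by its supremum over $h$ and take expectations. Lemma 2 gives $1\le k\,\eta_d(m)$, which is false for large $m$. This proves part 2. Part 3 follows from Theorem 9 below. ∎

Counting disambiguations, as in Alon et al. (2021), cannot prove Theorem 4. When $r'-r\ge4$, some sandwich has floor at most $1/5$. By Theorems 1 and 2 of Aiyer et al. (2026), it has empirical $\ell_\infty$ covers of polynomial size at scale $0.45$. Rounding these covers gives disambiguations of polynomial size.

SUC also fails for ordinary perturbations, if the class may be chosen freely. The proof is in Appendix B.

**Proposition 8.** *Let $\mathcal X=\mathbb R$ and let the two perturbation sets be the intervals of radii $0<s<s'$. There is a class of VC dimension at most one for which ERM succeeds on the two robust losses, but every sandwich has floor at least $1/2$.*

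## 4 Sandwiches Under Divisible Tolerance

We now show that divisibility describes SUC exactly. The passage between chains and real-valued losses is modelled on the proof of Urysohn's lemma.

**Theorem 9.** *Let $(\ell_1,\ell_2)$ be a pair of depth $\kappa\in\{0,1,\dots,\infty\}$.*

1. *The infimum of $\Delta_\infty(\tilde\ell)$ over all sandwiches is $1/(\kappa+1)$. It is attained if $\kappa<\infty$.*
2. *A sandwich with uniform convergence exists if and only if a continuous chain exists.*

*Proof.* Given a sandwich $\tilde\ell$, let $\lambda_0=\ell_1$, $\lambda_1=\ell_2$, and $\lambda_t=\mathbb 1\{\tilde\ell\ge1-t\}$ for $0<t<1$. These losses increase with $t$. We claim that
$$t-s>\Delta_\infty(\tilde\ell)\quad\Longrightarrow\quad\lambda_s\prec\lambda_t.\tag{1}$$
Suppose $(\lambda_s,\lambda_t)$ shatters $q$ examples, and let $\mathcal D$ be uniform on them. For any sample of size $n$, some $h$ has $\tilde\ell\le1-t$ on the sample and $\tilde\ell\ge1-s$ on the remaining examples. Thus $\Delta_n(\tilde\ell)\ge t-s-n/q$. If $q$ can be arbitrarily large, then $\Delta_\infty(\tilde\ell)\ge t-s$. This proves (1).

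By (1), a sandwich with floor less than $1/k$ gives the chain $(\lambda_{j/k})_{j=0}^k$. So every floor is at least $1/(\kappa+1)$. Also by (1), a sandwich with floor $0$ gives a continuous chain.

Conversely, given a chain $\lambda_0\prec\dots\prec\lambda_k$, consider the sandwich $\tilde\ell=\frac1{k+1}\sum_{j=0}^k\lambda_j$. For every $h$,
$$\mathbb E_{\mathcal D}\tilde\ell(h)-\hat{\mathbb E}_S\tilde\ell(h)\le\frac1{k+1}\Big(1+\sum_{j=0}^{k-1}\big(\mathbb E_{\mathcal D}\lambda_j(h)-\hat{\mathbb E}_S\lambda_{j+1}(h)\big)\Big),$$
and the same holds with the two averages exchanged. If $d\ge1$ bounds the gap dimensions of the links, Lemma 2 gives $\Delta_n(\tilde\ell)\le\frac1{k+1}+2\eta_d(n)$ for $n\ge d$. The floor is therefore at most $1/(k+1)$. Since no floor exceeds $1$, this completes part 1.

Finally, given a continuous chain, let $\tilde\ell=\int_0^1\lambda_t\,dt$. By monotonicity in $t$, this sandwich is uniformly within $1/k$ of $\frac1{k+1}\sum_{j=0}^k\lambda_{j/k}$. Its floor is at most $\frac1{k+1}+\frac2k$ for every $k$, and so equals $0$. ∎

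For the probabilistically robust losses of a VC class at levels $\rho^*<\rho$, the intermediate levels form a continuous chain. Its integral is precisely the ramp loss of Raman et al. (2022). Likewise, if RERM is tolerant between *every* two real radii in an interval, then SUC explains all of these guarantees.

One might hope that chains of every finite length can be merged into a continuous one. This is false, so the two parts of Theorem 9 describe different properties.

**Theorem 10.** *There is a pair of infinite depth that has no sandwich with uniform convergence.*

For this pair, sandwiches with arbitrarily small floor exist, but they must change with the desired accuracy. The proof uses Lemma 6 on two scales and is given in Appendix C.

## 5 Sandwiches Under Finite Domains

On a finite domain every loss has uniform convergence, and the question becomes quantitative. Let $\psi(n)=\min\{1,\sqrt{d\ln(N/d)/n}\}$.

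**Theorem 11.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge1$ and $N\ge Cd$.*

1. *Every pair of gap dimension at most $d$ on $N$ examples has a sandwich with $\Delta_n(\tilde\ell)\le C\psi(n)$ for all $n$.*
2. *For some such pair, every sandwich has $\Delta_n(\tilde\ell)\ge c\,\psi(n)$ for all $n$.*

Thus, at a small constant accuracy, the best use of SUC can require $\Theta(d\ln(N/d))$ samples where ERM needs $O(d)$. Part 1 follows from Lemma 1 by symmetrization. Part 2 is proved in Appendix D. For $d=1$, that proof also rules out sandwiches chosen with knowledge of the distribution.

The closest result is in [RG26], which uses random graphs and a product over blocks to obtain tight logarithmic bounds for binary disambiguations in terms of Littlestone dimension. Theorem 11 concerns real-valued sandwiches and assumes only a bound on the VC dimension of the partial class.

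## 6 Conclusion

ERM succeeds under relaxed competition exactly when the depth is at least one, while SUC applies exactly when there is a continuous chain. Every finite depth occurs between these two conditions, already for singletons and metric balls, and infinite depth occurs as well. We leave open whether depth two suffices for sandwiches that depend on the distribution but converge at a distribution-free rate.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We combine the one-inclusion predictor, applied to partial classes as in Alon et al. (2021), with the minimax view of boosting (Freund and Schapire, 1996).

Say that $h$ *labels* $z$ if $\ell_1(h,z)=\ell_2(h,z)$, the label being this common value. For $U\subseteq\mathcal Z$, let $\mathcal C_U\subseteq\{0,1\}^U$ be the set of label vectors of hypotheses that label all of $U$. It has VC dimension at most $d$. By Haussler et al. (1994), the graph on $\mathcal C_U$ that joins vectors differing in one coordinate has an orientation with all out-degrees at most $d$. Fix one for each $U$.

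For $y\in\mathcal C_T$, define $b_{T,y}:\mathcal Z\to\{0,1\}$ to equal $y$ on $T$. At $z\notin T$, consider the extensions of $y$ in $\mathcal C_{T\cup\{z\}}$. If there is exactly one, use its value at $z$. If there are two, use the head of the edge between them. If there are none, use $0$. Let $\mathcal B=\{b_{T,y}:|T|\le4d,\ y\in\mathcal C_T\}$. Then
$$\ln|\mathcal B|\le\ln\Big(2^{4d}\sum_{i\le4d}\tbinom Ni\Big)\le Cd\ln(eN/d).$$

Fix $h$ and a distribution on the examples that it labels. Draw $4d+1$ examples, forming a set $U$, and predict each from the others. An error requires an edge of $\mathcal C_U$ directed away from the label vector of $h$, and different errors use different edges. So there are at most $d$ errors. By exchangeability, some member of $\mathcal B$ has error probability at most $1/4$.

The minimax theorem now gives $\bar b_h\in\operatorname{conv}\mathcal B$ with $\bar b_h\ge3/4$ where $\ell_1(h,\cdot)=1$ and $\bar b_h\le1/4$ where $\ell_2(h,\cdot)=0$. If $h$ labels nothing, take any $\bar b_h\in\mathcal B$. Put
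$$\tilde\ell(h,z)=\phi(\bar b_h(z)),\qquad\phi(t)=\min\{1,\max\{0,2t-\tfrac12\}\}.$$
This is a sandwich. The function $\phi$ is $2$-Lipschitz and vanishes at $0$. The contraction principle (Ledoux and Talagrand, 1991) and Massart's finite-class bound give $\hat{\mathfrak R}_S(\tilde\ell)\le4\sqrt{2\ln(2|\mathcal B|)/n}$. ∎

### A.2 Proof of Lemma 2

Fix the values $S=(z_i)$ and $S'=(z_i')$, and swap their $i$th entries according to independent signs $\sigma_i$. Randomizing in this way preserves the joint law. Apply Lemma 1 to these at most $2n$ examples to obtain $\tilde\ell$ between $\lambda$ and $\lambda'$. It does not depend on the signs. After the swaps, the quantity inside the expectation is at most
$$\sup_h\Big|\frac1n\sum_i\sigma_i\big(\tilde\ell(h,z_i)-\tilde\ell(h,z_i')\big)\Big|.$$
Its mean over $\sigma$ is at most $\hat{\mathfrak R}_S(\tilde\ell)+\hat{\mathfrak R}_{S'}(\tilde\ell)\le\eta_d(n)$. The last assertion follows from Jensen's inequality. ∎

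### A.3 Proof of Proposition 3

Suppose the gap dimension is at most $d$. By Lemma 2 and McDiarmid's inequality, with probability at least $1-\delta/2$, all $h$ satisfy
$$\mathbb E_{\mathcal D}\ell_1(h)\le\hat{\mathbb E}_S\ell_2(h)+\eta_d(n)+\sqrt{\ln(2/\delta)/(2n)}.$$
Fix $h^*$ whose $\ell_2$-risk is within $\epsilon/2$ of the infimum. Every minimizer has $\hat{\mathbb E}_S\ell_2(\hat h)\le\hat{\mathbb E}_S\ell_2(h^*)$, and Hoeffding's inequality for $h^*$ gives the stated bound.

If the gap dimension is infinite, let $\mathcal D$ be uniform on $2n$ shattered examples. The best $\ell_2$-risk is $0$. For every sample of size $n$, some hypothesis has $\ell_2=0$ on the sample and $\ell_1=1$ on the other examples. It is a minimizer with $\ell_1$-risk at least $1/2$. ∎

## B Proofs for Section 3

*Proof of Proposition 8.* By Theorem 4, there is a pair $(\ell_1,\ell_2)$ on countable sets $\mathcal H_0,\mathcal Z_0$ with gap dimension at most $2$, all of whose sandwiches have floor at least $1/2$. Let $w=s'-s$. Choose centers $c_z\in\mathbb R$, $z\in\mathcal Z_0$, at least $10s'$ apart. Choose distinct numbers $\epsilon_h\in(0,\min\{s,w\}/10)$ for $h\in\mathcal H_0$.

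Let $a(h,z)$ be $0$ if $\ell_1(h,z)=1$, be $1.2$ if $\ell_2(h,z)=0$, and be $0.6$ otherwise. Associate with $h$ the classifier that is negative exactly at the points
$$p(h,z)=c_z+s+a(h,z)w-\epsilon_h,\qquad z\in\mathcal Z_0 .$$
Different classifiers have disjoint negative sets, so the VC dimension is at most one. At $(c_z,+1)$ the two robust losses equal $\ell_1(h,z)$ and $\ell_2(h,z)$. Every sandwich therefore restricts to a sandwich of the original pair and has floor at least $1/2$.

It remains to bound the gap dimension. Negative examples always have loss $1$. Let $(x,+1)$ belong to a shattered set. There is a unique $z=z(x)$ such that some $p(h,z)$ is within $s$ of $x$. If $h$ has radius-$s$ loss $1$ at $x$ and $h'$ has radius-$s'$ loss $0$, then $|p(h,z)-p(h',z)|>w$. This forces $\{a(h,z),a(h',z)\}=\{0,1.2\}$.

As this holds for all such $h$ and $h'$, the hypotheses of the first kind share one of these two values, and those of the second kind share the other. Hence the original pair realizes every pattern on the examples $z(x)$, which must in particular be distinct. A shattered set thus has at most two points, and Proposition 3 applies. ∎

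## C Proofs for Section 4

*Proof of Theorem 10.* For all integers $m>j\ge2$, take a separate copy of $\Gamma_m$, called block $(j,m)$. The examples are the vertices, and different blocks are at infinite distance. A hypothesis of block $(j,m)$ is a tuple $(v,B)$, where $v$ is a vertex of the block and $B$ is a set of at most $j$ vertices of the block, all at distance more than $j$ from $v$. Define
$$\ell_1((v,B),z)=\mathbb 1\{\operatorname{dist}(v,z)\le1\},\qquad \ell_2((v,B),z)=\mathbb 1\{z\text{ is in the block of }v,\ z\notin B\}.$$

*The depth is infinite.* Fix $k\ge1$ and let $\lambda_0=\ell_1$, $\lambda_k=\ell_2$. For $0<i<k$, let $\lambda_i=\ell_2$ on hypotheses of blocks with $j\le k$, and let $\lambda_i=\mathbb 1\{\operatorname{dist}(v,z)\le i+1\}$ on all other hypotheses. These losses increase with $i$ and vanish outside the block of the hypothesis. So a set shattered by $(\lambda_i,\lambda_{i+1})$ lies in one block $(j,m)$, and every pattern containing a $1$ is realized by a hypothesis of that block.

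If $j\le k$, then $\lambda_{i+1}=\ell_2$ has at most $k$ zeros in the block, so the set has at most $k+1$ points. If $j>k$, then within the block $\lambda_i=1$ implies $\operatorname{dist}(v,z)\le i+1$, and $\lambda_{i+1}=0$ implies $\operatorname{dist}(v,z)\ge i+3$. Since $g_m\ge6k$, Lemma 7 shows that the set has at most two points. We have found a chain with $k$ links.

*There is no continuous chain.* Suppose $(\lambda_t)$ is one. Let $d\ge1$ bound the gap dimension of $(\lambda_{1/2},\ell_2)$, and fix $j\ge\max\{d,2\}$ with $\eta_d(j)<1/2$. Let $d'\ge1$ bound the gap dimensions of the $j$ links $\lambda_{i/(2j)}\prec\lambda_{(i+1)/(2j)}$, $0\le i<j$. Choose $m>\max\{j,d'\}$ with $j\,\eta_{d'}(m)\le1/2$.

Apply Lemma 6 in block $(j,m)$. By Lemma 2, there is an outcome for which
$$\sum_{i=0}^{j-1}\sup_h\Big(\hat{\mathbb E}_{S_{i+1}}\lambda_{i/(2j)}(h)-\hat{\mathbb E}_{S_{i+2}}\lambda_{(i+1)/(2j)}(h)\Big)\le\frac12 .$$
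Fix this outcome. Every hypothesis $h=(v_1,B)$ has $\hat{\mathbb E}_{S_1}\lambda_0(h)=1$. By telescoping, it has $\hat{\mathbb E}_{S_{j+1}}\lambda_{1/2}(h)\ge1/2$.

Let $\mathcal D$ be uniform on $S_{j+1}$, draw $S\sim\mathcal D^j$, and let $B$ be the set of sampled vertices. They are at distance $j+1$ from $v_1$, so $h=(v_1,B)$ is a hypothesis. It satisfies
$$\mathbb E_{\mathcal D}\lambda_{1/2}(h)-\hat{\mathbb E}_S\ell_2(h)\ge\tfrac12 .$$
This holds for every $S$, contradicting Lemma 2 and $\eta_d(j)<1/2$. Theorem 9 completes the proof. ∎

## D Proofs for Section 5

*Proof of Theorem 11, part 2.* Let $s=\lfloor\log_9(N/d)\rfloor$ and $m=ds$. Taking $C$ large ensures that $m\ge48^2$. Equip $V=\mathbb F_3^{2s}$ with a nondegenerate alternating bilinear form $\omega$. The examples are $d$ copies of $V$, padded to size $N$ with examples on which both losses vanish.

A hypothesis chooses, in each copy, sets $P,Q\subseteq V$ with $\omega(p,q)=1$ for all $p\in P$ and $q\in Q$. These sets are disjoint. In that copy, put $\ell_1=\mathbb 1\{z\in Q\}$ and $\ell_2=\mathbb 1\{z\notin P\}$. Shattering two points $z,z'$ of one copy would require $\omega(z,z')=\omega(z',z)=1$, which is impossible. So the gap dimension is at most $d$.

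*A coupling.* Let $\mathcal I$ be the set of linearly independent $s$-tuples in $V$. Form a bipartite graph on two copies of $\mathcal I$ by joining $P$ to $Q$ when $\omega(p,q)=1$ for all their entries. For fixed $P$, the admissible $q$ form an $s$-dimensional affine subspace that misses $0$. Such a subspace contains linearly independent $s$-tuples, and any two such subspaces are related by an invertible linear map. The same applies with $Q$ fixed. Hence the graph is regular of positive degree, and both ends of a uniformly random edge are uniform on $\mathcal I$. This law is within total variation distance $\sum_{i<s}3^{i-2s}\le3^{-s}$ of that of $s$ independent uniform vectors.

*A sample of constant complexity.* Fix a sandwich $\tilde\ell$ and let $\rho=\max_{S\in\mathcal Z^m}\hat{\mathfrak R}_S(\tilde\ell)$. Draw an edge independently in each copy, and concatenate the ends to obtain $\mathbf P,\mathbf Q\in\mathcal Z^m$. Some hypothesis has $\tilde\ell=0$ on $\mathbf P$ and $\tilde\ell=1$ on $\mathbf Q$. With $\mathcal U$ uniform on the $d$ copies,
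$$1\le\sup_h\big|\hat{\mathbb E}_{\mathbf P}\tilde\ell(h)-\mathbb E_{\mathcal U}\tilde\ell(h)\big|+\sup_h\big|\hat{\mathbb E}_{\mathbf Q}\tilde\ell(h)-\mathbb E_{\mathcal U}\tilde\ell(h)\big|.\tag{2}$$
Each of $\mathbf P,\mathbf Q$ can be coupled with a sequence of independent points, $s$ uniform points from each copy, so that the expected fraction of differing entries is at most $3^{-s}$. Symmetrization bounds the expected deviation of that sequence by $2\rho$. Taking expectations in (2) gives $1\le4\rho+2\cdot3^{-s}$, so $\rho\ge1/12$.

When $d=1$, (2) also shows that every sandwich has expected deviation at least $1/2-3^{-s}$ on $s$ samples from the single distribution $\mathcal U$.

*All sample sizes.* Let $(z_1,\dots,z_m)$ attain $\rho$, and let $n\ge m$. Draw $I_1,\dots,I_n$ independently and uniformly from $[m]$. Put $S=(z_{I_1},\dots,z_{I_n})$ and $W_i=\sum_{t:I_t=i}\sigma_t$. Then $\mathbb EW_i^2=n/m$ and $\mathbb EW_i^4\le4(n/m)^2$, so Hölder's inequality gives $\mathbb E|W_i|\ge\frac12\sqrt{n/m}$.

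The law of $(W_i)$ is invariant under changing the sign of any coordinate. Applying Jensen's inequality to the magnitudes $|W_i|$ yields
$$\mathbb E\,\hat{\mathfrak R}_S(\tilde\ell)\ge\frac{\mathbb E|W_1|}{n}\,m\rho\ge\frac1{24}\sqrt{\frac mn}.$$
The standard desymmetrization inequality gives $\mathbb E\,\hat{\mathfrak R}_S(\tilde\ell)\le2\Delta_n(\tilde\ell)+n^{-1/2}$. Since $m\ge48^2$, we obtain $\Delta_n(\tilde\ell)\ge\frac1{96}\sqrt{m/n}$. For $n<m$, monotonicity gives $\Delta_n(\tilde\ell)\ge\frac1{96}$. As $m=\Theta(d\ln(N/d))$, the theorem follows. ∎
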